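# Computing Friedkin–Johnsen Equilibrium Opinions to Relative Error in Deterministic Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhang and Zhang gave a deterministic algorithm that approximates every Friedkin–Johnsen equilibrium opinion to relative error $\epsilon$ in time $O(d_{\max}m\log\frac{d_{\max}\bar s}{\epsilon s_{\min}})$, provided that the smallest internal opinion $s_{\min}$ is positive. We obtain the same guarantee deterministically in time $(n+m)^{1+o(1)}\log(2/\epsilon)$, on every unweighted directed or undirected graph with $n$ nodes and $m$ arcs and for all nonnegative internal opinions. The equilibrium opinions may be exponentially small. For such inputs, the previously published almost-linear algorithm is randomized and requires an undirected graph.

We also give a randomized local algorithm, which needs access to in- and out-neighbors but no preprocessing. If an additional additive error $\sigma$ is allowed, its time is nearly linear in the number of nonzero internal opinions plus $\sum_v \operatorname{vol}(v)\min\{1,z_v/\sigma\}$. Here $z_v$ is the equilibrium opinion of $v$, and $\operatorname{vol}(v)$ is one plus its total degree. All running times count exact arithmetic operations.

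**Keywords:** opinion dynamics, directed graph, entrywise approximation, deterministic algorithm, local algorithm

## 1 Introduction

In the Friedkin–Johnsen (FJ) model [2], each member of a social network repeatedly averages a fixed internal opinion with the opinions expressed by the members they follow. The expressed opinions converge to $z=(I+L)^{-1}s$, where $L$ is the graph Laplacian and $s\ge0$ lists the internal opinions. An opinion that originates in a small group fades with distance, so the entries of $z$ can differ by many orders of magnitude. It is therefore natural to ask for an estimate with relative error at every node:
$$(1-\epsilon)z_v\le\hat z_v\le z_v\qquad\text{for all }v. \tag{1}$$

The main theorem of Wang, Zhang and Zhang [1] achieves (1) deterministically in time $O(d_{\max}m\log\frac{d_{\max}\bar s}{\epsilon s_{\min}})$. Here $d_{\max}$ is the maximum degree, and $\bar s$ and $s_{\min}$ are the mean and minimum of $s$. The factor $d_{\max}$ can be of order $n$, and the bound is void as soon as one internal opinion is zero.

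Fast Laplacian solvers address the first difficulty but not the second. On a directed path with a single nonzero internal opinion, $z$ can have entries $1,\frac12,\dots,2^{1-n}$, so a solver with a normwise guarantee needs $\Omega(n)$ digits of accuracy. Farfan, Ghadiri and Yang [4] overcame this for undirected graphs with a randomized algorithm.

Our contributions are the following.

- **A deterministic algorithm (Theorem 5).** On every unweighted digraph and for every $s\ge0$, we achieve (1) with $(n+m)^{1+o(1)}\log(2/\epsilon)$ arithmetic operations. The main new tool is a recursive search for the nodes that a given set influences noticeably. It uses no symmetry, randomness or precomputed cover of the graph.
- **A local algorithm (Theorem 9).** For $\sigma>0$, a randomized algorithm achieves $(1-\epsilon)z_v-\sigma\le\hat z_v\le z_v$ with high probability in time $(|\operatorname{supp}s|+\mathcal V_\sigma)\log^{O(1)}(n/\epsilon)$, where
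$$\mathcal V_\sigma=\sum_v\operatorname{vol}(v)\min\{1,z_v/\sigma\}.$$
This can be far smaller than the size of the graph. For small $\epsilon$ and $\sigma$, linear dependence on $\mathcal V_\sigma$ is necessary in the worst case (Proposition 10).

Section 2 discusses related work and Section 3 fixes notation. Section 4 compares existing algorithms and states the solvers we use. Section 5 contains the new algorithms and their analysis, and Section 6 concludes.

## 2 Related Work

Aggregate FJ quantities have been computed with Laplacian solvers [8] and forest sampling [11]. Single opinions can be estimated to additive error by random walks [9, 10]. These methods do not efficiently give (1) for very small opinions.

Ghadiri, Nguyen and Yang [3] introduced *threshold decay* for entrywise approximation: compute the largest entries, substitute them into the system, and repeat. Farfan, Ghadiri and Yang [4] restrict each round to nodes that will soon be finished, and find these nodes from a random low-diameter cover. Our outer loop is threshold decay, and our bound on the number of rounds involving a node follows their charging argument. What is new is how the nodes are found.

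Push algorithms go back to Andersen, Chung and Lang [12]. For PageRank on undirected graphs, Cui, Wei and Yang [13] accelerate them by applying a linear solver to a growing active set. Zhou [14] gives a deterministic acceleration, and Li et al. [15] remove the polynomial dependence on the teleportation parameter. These results concern additive error.

Our deterministic search combines the ball-growing rule of Awerbuch [16] with a recursion over walk lengths, in the spirit of hopset constructions [17]. Our randomized search uses the classical duality between the voter model and random walks [18], whose connection with stubborn agents is well known [19]. Sampling sets with prescribed membership probabilities is also the basis of reverse influence sampling [20].

## 3 Preliminaries

### 3.1 Notations

Inequalities between vectors or matrices are entrywise. The vector $x|_S$ agrees with $x$ on $S$ and is zero elsewhere, and $\mathbf 1_S$ is the indicator vector of $S$. Logarithms have base 2, and a maximum over the empty set is 0.

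As in [1, 6], exact arithmetic operations and comparisons have unit cost. We make no claim about bit complexity. Vectors are stored as lists of their nonzero entries.

### 3.2 Graphs and the Friedkin–Johnsen Model

Let $\mathcal G=(V,E)$ be a simple unweighted digraph with $n\ge4$ nodes and $m\ge1$ arcs. An arc $(v,u)$ means that $v$ follows $u$, and an undirected edge is a pair of opposite arcs. The graph is given by arrays of out-neighbors and in-neighbors, of lengths $d_v$ and $d_v^-$. Put
$$\operatorname{vol}(v)=1+d_v+d_v^-,\qquad \operatorname{vol}(S)=\sum_{v\in S}\operatorname{vol}(v),\qquad M=\operatorname{vol}(V)=n+2m .$$

Let $A$ be the adjacency matrix, $D=\operatorname{diag}(d_v)$ and $L=D-A$. With $P=(I+D)^{-1}A$ and $b=(I+D)^{-1}s$, the equilibrium satisfies $z=b+Pz$. Thus $z=Gb$, where $G=\sum_{t\ge0}P^t$. For $\Delta=1+\max_v d_v$, the row sums of $P$ are at most $1-1/\Delta$. Consequently,
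$$\text{every nonzero entry of }P\text{ is at least }1/\Delta,\qquad G\mathbf 1\le\Delta\mathbf 1,\qquad 2\le\Delta\le n^{O(1)}. \tag{2}$$
From now on $b$ may be any nonnegative vector, and $z=Gb$.

### 3.3 Random Walk Interpretation

The *walk* moves from $v$ to $u$ with probability $P_{vu}$ and dies with the remaining probability. For $U\subseteq V$, let $G_U$ be $(I-P_{UU})^{-1}$ padded with zeros. Then $(G_Uc)_v$ is the expected sum of $c$ along the walk from $v$ until it dies or leaves $U$. In particular, $0\le G_U\le G$.

For $X\subseteq U$, let $h^t_{U,X}(v)$ be the probability that the walk from $v$ reaches $X$ within $t$ steps without leaving $U$. It is zero for $v\notin U$. We omit $t$ when there is no time limit, and write $h_X=h_{V,X}$.

**Lemma 1.** *Let $c\ge0$ and $x=G_Uc$, and let $S,X\subseteq U$ and $Y\subseteq V$, with $X,Y$ nonempty.*

1. *$x|_S=G_S(c+Px|_{U\setminus S})$, and $x-(\max_{u\in U\setminus S}x_u)\mathbf 1\le G_Sc\le x$.*
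2. *If $\operatorname{supp}c\subseteq X$, then $x_v\le\Delta\|c\|_\infty h_{U,X}(v)$.*
3. *$z_v\ge h_X(v)\min_{u\in X}z_u$ and $h_X(v)\ge h_Y(v)\min_{u\in Y}h_X(u)$.*
4. *$G^2\le n\Delta\,G$.*

*Proof.* Part 1 is the strong Markov property at the first exit from $S$. Parts 2 and 3 are the same property at the first visit to $X$ or $Y$; part 2 also uses $x\le\Delta\|c\|_\infty\mathbf 1$.

Applied to unit vectors, parts 2 and 3 give $G_{vu}\le\Delta h_{\{u\}}(v)$ and $h_{\{u\}}(v)G_{uw}\le G_{vw}$. Hence $G_{vu}G_{uw}\le\Delta G_{vw}$. Summing over $u$ proves part 4. ∎

## 4 Existing Algorithms

### 4.1 Algorithms with Relative Error

Table 1 compares algorithms for (1). The bounds of [3, 4] count bit operations for integer data, and their logarithmic factors are omitted. The running time in [1] is proved for undirected graphs, while its error guarantee also covers digraphs. A variant in [1] allows zero internal opinions, but guarantees (1) only above a threshold $\sigma$, which then replaces $s_{\min}$ in the bound.

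**Table 1: Algorithms with relative error at every node.**

| Algorithm | Graphs | Deterministic | Allows $s_{\min}=0$ | Time |
|---|---|---|---|---|
| Push [1] | see above | yes | no | $O(d_{\max}m\log\frac{d_{\max}\bar s}{\epsilon s_{\min}})$ |
| Normwise solver [5] | all | yes | no | $M^{1+o(1)}\log^{O(1)}\frac{2}{\epsilon s_{\min}}$ |
| Threshold decay [3] | all | no | yes | $Mn^{1+o(1)}$ |
| Low-diameter cover [4] | undirected | no | yes | $M2^{O(\sqrt{\log n})}$ |
| Theorem 5 | all | yes | yes | $M^{1+o(1)}\log\frac2\epsilon$ |

### 4.2 Algorithms Based on Laplacian Solvers

In this subsection, a *directed Laplacian* is a matrix with nonpositive off-diagonal entries and zero column sums. We use two published results.

**(S1)** [5, Theorem 1.2]. Let $\mathcal L$ be the directed Laplacian of a graph with $q$ arcs, and let $g\in\operatorname{im}\mathcal L$. Let $\kappa$ bound both $\|\mathcal L\|_2\|\mathcal L^+\|_2$ and the condition number of the diagonal of $\mathcal L$. A deterministic algorithm finds $x$ with $\|x-\mathcal L^+g\|_2\le\xi\|\mathcal L^+g\|_2$ in time $q^{1+o(1)}\log^{O(1)}(\kappa/\xi)$.

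**(S2)** [6, Corollary 1.2, with the reductions of [7]]. A row diagonally dominant system with $q$ nonzeros and condition number at most $\kappa$ can be solved to normwise relative error $\xi$, with high probability, in time $q\log^{O(1)}(q\kappa/\xi)$.

We need them in the following form. The Eulerian scaling in the proof is an idea of [7].

**Lemma 2.** *For $S\subseteq V$, $c\ge0$ and $\tau>0$, a procedure $\mathrm{Solve}(S,c,\tau)$ returns $y\ge0$ with $G_Sc-\tau\mathbf 1\le y\le G_Sc$. Let $\Lambda=\log(n+\|c\|_\infty/\tau)$. The procedure can be implemented deterministically in time $\operatorname{vol}(S)\min\{O(\Delta\Lambda),\,n^{o(1)}\Lambda^{O(1)}\}$, or in expected time $\operatorname{vol}(S)\Lambda^{O(1)}$.*

*Proof.* Let $k=|S|$ and $N=I-P_{SS}$, and restrict $c$ to $S$. It suffices to approximate $N^{-1}c$ within $\tau/2$ in each entry, subtract $\tau/2$, and replace negative entries by zero.

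By (2) and Markov's inequality, the walk survives $2\Delta$ steps with probability at most $1/2$. So $O(\Delta\Lambda)$ terms of the Neumann series suffice. For the randomized bound, repeat (S2) until every entry of the residual is at most $\tau/(2\Delta)$ in absolute value.

To use (S1), first consider the strongly connected directed Laplacian
$$\mathcal L_1=\begin{pmatrix}N^\top&-\mathbf 1\\-(N\mathbf 1)^\top&k\end{pmatrix}.$$
Its kernel is spanned by $(\pi,1)$, where $\pi=N^{-\top}\mathbf 1\in[1,k\Delta]^k$. Hence
$$e_{k+1}-\mathcal L_1^+\mathcal L_1e_{k+1}=(\pi,1)/(1+\|\pi\|_2^2).$$
One call with inverse-polynomial accuracy therefore yields $\tilde\pi$ with $\|\tilde\pi-\pi\|_1\le1/4$.

The matrix $C=\operatorname{diag}(\tilde\pi)N$ has nonnegative row sums and column sums in $[1/2,3/2]$. Thus
$$\mathcal L_2=\begin{pmatrix}C&-C\mathbf 1\\-\mathbf 1^\top C&\mathbf 1^\top C\mathbf 1\end{pmatrix}$$
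is a strongly connected directed Laplacian. For $g=\operatorname{diag}(\tilde\pi)c$, every solution of $\mathcal L_2(x,t)=(g,-\mathbf 1^\top g)$ satisfies $x-t\mathbf 1=N^{-1}c$.

For either Laplacian, a preimage of any vector orthogonal to $\mathbf 1$ is obtained by inverting the upper left block and appending a zero. So $\|\mathcal L_1^+\|_2\le\|N^{-1}\|_2$ and $\|\mathcal L_2^+\|_2\le\|C^{-1}\|_2$. All condition numbers required by (S1) are therefore $n^{O(1)}$. ∎

## 5 Block Iteration Algorithms

The algorithm of [1] pushes the residual of one node at a time. We push a whole residual vector at once. Given $U\subseteq V$, a vector $c\ge0$ supported in $U$, and $\tau>0$, a *block push* returns $y\ge0$ with
$$G_Uc-\tau\mathbf 1\le y\le G_Uc. \tag{3}$$
Calling $\mathrm{Solve}$ on all of $U$ would be too expensive, because there may be $n$ block pushes. Section 5.1 reduces our problem to block pushes. Sections 5.2 and 5.3 implement them on small subsets of $U$.

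### 5.1 Reduction to Block Pushes

**Algorithm 1: $\mathrm{Sweep}(b,\epsilon,\sigma)$**, for $0<\epsilon\le1/2$ and $\sigma\ge0$.

Initialize $U=V$, $r=b$, $\hat z=0$ and $\eta=\epsilon/n$. While $r\ne0$, perform the following *stage*.

1. Set $\mu=\|r\|_\infty$ and $\theta=\max\{\eta\mu/4,\sigma\}$.
2. Let $c$ consist of the entries of $r$ that are at least $\theta/(2\Delta)$.
3. Let $y$ be the result of a block push for $(U,c,\theta/2)$.
4. If $\theta=\sigma$, return $\hat z+y$.
5. *Freeze* $F=\{v:y_v\ge\mu/4\}$ by setting $U\leftarrow U\setminus F$, $\hat z\leftarrow\hat z+y|_F$ and $r\leftarrow(r+Py|_F)|_U$.

When $r=0$, return $\hat z$.

**Lemma 3.** *Suppose that every block push satisfies (3). Then there are at most $n$ stages, and the output lies between $(1-\epsilon)z-\sigma\mathbf 1$ and $z$. Moreover:*

1. *$\mu$ at least halves from each stage to the next.*
2. *In each stage, $G_Uc\le z$. Also $z_v\le2\Delta\mu$ for $v\in U$, and $z_v\ge\eta\mu/(8\Delta)$ for $v\in\operatorname{supp}c$.*
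3. *The sum of $|\operatorname{supp}c|$ over the stages, and the time spent other than on computing and reading the vectors $y$, are both*
$$O\big((|\operatorname{supp}b|+\operatorname{vol}\{v:z_v\ge\sigma\})\log^2(n/\epsilon)\big).$$

*Proof.* In a given stage, let $x=G_Ur$. By (2), the entries omitted in step 2 contribute at most $\theta/2$ to each entry of $x$. Hence $x-\theta\mathbf 1\le y\le x$.

Suppose that step 5 is reached, so $\theta=\eta\mu/4$, and mark updated quantities with primes. On $F$ we have $x\le(1+\eta)y$, and thus $(1-\eta)x\le y\le x$. By Lemma 1(1),
$$x|_{U'}=G_{U'}(r+Px|_F),\qquad\text{whereas}\qquad x'=G_{U'}(r+Py|_F).$$
So $w=\hat z+x$ satisfies $(1-\eta)w\le w'\le w$.

A node with $r_v=\mu$ has $y_v\ge\mu-\theta\ge\mu/4$ and is frozen. Hence there are at most $n$ stages. Initially $w=z$, so $(1-\epsilon)z\le w\le z$ throughout. The output lies between $w-\sigma\mathbf 1$ and $w$, which proves the error bound.

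On $U'$ we have $r'\le x'\le x\le\mu/4+\theta\le\mu/2$, proving part 1. Part 2 follows from $c\le G_Uc\le x\le z$ and from $z_v/2\le x_v\le\Delta\mu$ on $U$.

For part 3, store the frozen nodes and the nonzero residuals in balanced search trees. Every frozen node has $z_v\ge\mu/4>\sigma$. Freezing it changes only its own residual and those of its in-neighbors. This bounds the number of updates, and the number of nodes that ever have a nonzero residual, by $|\operatorname{supp}b|+\operatorname{vol}\{v:z_v\ge\sigma\}$. By parts 1 and 2, each such node lies in $\operatorname{supp}c$ in $O(\log(\Delta/\eta))$ stages. ∎

### 5.2 Deterministic Block Iteration Algorithm

Let $X=\operatorname{supp}c$. We look for a set $S$ with two properties. From outside $S$, the walk should be unlikely to reach $X$, so that solving on $S$ is accurate. From inside $S$, it should not be too unlikely to reach $X$, so that every node of $S$ is frozen soon.

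Level $j$ of our search handles walks of length $K^j$ through $K$ rounds of calls to level $j-1$. A direct recursion would multiply the cost by $K$ at each level and gain nothing. We instead enlarge the source set until the recursive output has at most twice its volume, and then delete that source set from all later calls. The cost then grows by a factor of only 4 per level.

Fix $\delta$ with $n^{-O(1)}\le\delta\le1/\Delta$, and put
$$T=2\Delta\lceil\log(2/\delta)\rceil,\qquad R=1+\lceil\log M\rceil,\qquad J=\Big\lceil\sqrt{\log T/\log R}\Big\rceil,$$
$$K=\max\{3,\lceil T^{1/J}\rceil\},\qquad \delta_j=\tfrac12\delta K^{2(j-J)},\qquad \ell=\log(2/\delta_0).$$
Since $T\le K^J\le3^JT$, we have $\delta_0\ge n^{-O(1)}$ and $\log\Delta\le\ell=O(\log n)$.

Every call to $\mathrm{Solve}$ in this subsection has $\Lambda=O(\log n)$. By Lemma 2, its deterministic cost is $O(\chi)$ per unit of volume, where $\chi=\min\{\Delta\log n,\,n^{o(1)}\}$. We may assume $\chi\ge\log n$.

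**Algorithm 2: $\mathrm{Expand}_j(U,X)$**, for $\emptyset\ne X\subseteq U$.

If $j=0$, return $X$ together with its in-neighbors in $U$. Otherwise set $S=X$ and $Y=\emptyset$, perform the following *round* $K$ times, and return $S$.

1. Compute $\tilde h=\mathbf 1_X+\mathrm{Solve}(S\setminus X,\,P\mathbf 1_X,\,\delta_{j-1}/2)$.
2. Set $Z=\{v\in S\setminus Y:\tilde h_v\ge\delta_{j-1}/2\}$. If $Z=\emptyset$, end the round.
3. Compute $Z'=\mathrm{Expand}_{j-1}(U\setminus Y,Z)$.
4. If $\operatorname{vol}(Z')>2\operatorname{vol}(Z)$, set $Z\leftarrow Z'$ and go back to step 3.
5. Set $Y\leftarrow Y\cup Z$ and $S\leftarrow S\cup Z'$.

The set $U$ is never copied. Nodes are marked as deleted when they enter $Y$, and unmarked when the call returns. Step 1 guarantees
$$h_{S,X}-\tfrac12\delta_{j-1}\mathbf 1\le\tilde h\le h_{S,X}. \tag{4}$$

**Lemma 4.** *For $0\le j\le J$, the output $S$ of $\mathrm{Expand}_j(U,X)$ satisfies $X\subseteq S\subseteq U$, and:*

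1. *$h^{K^j}_{U,X}(v)\le\delta_j$ for every $v\in U\setminus S$.*
2. *$h_X(v)\ge2^{-(R+1)^j\ell}$ for every $v\in S$.*
3. *The call takes time $O(4^jK\chi\operatorname{vol}(S))$.*

*Proof.* We use induction on $j$. The inclusions are immediate. For $j=0$, no node of $U\setminus S$ can reach $X$ in one step. Every node of $S$ reaches $X$ with probability at least $1/\Delta\ge2^{-\ell}$, and only the in-neighbors of $X$ are read.

Let $j\ge1$, $t=K^{j-1}$ and $\delta'=\delta_{j-1}$. Write $S_i$ and $Y_i$ for the sets after round $i$, so $S_0=X$ and $Y_0=\emptyset$. Both sequences increase, $Y_i\subseteq S_i$, and $X\subseteq Y_1$.

*Part 1.* Every node selected in step 2 of round $i$ ends up in $Y_i$. By (4),
$$h_{S_{i-1},X}(u)\le\delta'\qquad\text{for }u\in U\setminus Y_i. \tag{5}$$
We also claim that
$$h^t_{U,Y_i}(v)\le i\delta'\qquad\text{for }v\in U\setminus S_i. \tag{6}$$
A walk counted in (6) first enters $Y_i$ in one of the sets $Y_k\setminus Y_{k-1}$ with $k\le i$. Up to that moment it stays in $U\setminus Y_{k-1}$. If $Y_k\setminus Y_{k-1}$ is nonempty, the last recursive call of round $k$ was
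$$\mathrm{Expand}_{j-1}(U\setminus Y_{k-1},\,Y_k\setminus Y_{k-1}).$$
Its output lies in $S_i$, and so does not contain $v$. By induction, each $k$ contributes probability at most $\delta'$. This proves (6).

Let $a_i=\max_{v\in U\setminus S_i}h^{it}_{U,X}(v)$, so $a_0=0$. A walk from $u\in U\setminus Y_i$ that reaches $X$ inside $U$ either stays in $S_{i-1}$ or first visits a node of $U\setminus S_{i-1}$. Hence (5) gives
$$h^{(i-1)t}_{U,X}(u)\le\delta'+a_{i-1}.$$

Now consider a walk from $v\in U\setminus S_i$ that reaches $X\subseteq Y_i$ inside $U$ within $it$ steps. Either it reaches $Y_i$ within $t$ steps, or at time $t$ it is in $U\setminus Y_i$ and has yet to reach $X$. By (6) and the Markov property,
$$a_i\le i\delta'+\delta'+a_{i-1}.$$
As $K\ge3$, we obtain $a_K\le\frac12K(K+3)\delta'\le K^2\delta'=\delta_j$.

*Part 2.* Within one round, steps 2–4 produce sets $Z_0\subseteq Z_1\subseteq\dots\subseteq Z_{q+1}$. Here $Z_0$ is selected in step 2, and $Z_q$ is added to $Y$. The volume more than doubles at each of the first $q$ steps, so $q+1\le R$.

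By (4), $h_X\ge\delta'/2\ge2^{-\ell}$ on $Z_0$. By induction, $h_{Z_k}\ge2^{-(R+1)^{j-1}\ell}$ on $Z_{k+1}$. Lemma 1(3) now shows that every $v\in Z_{q+1}$ satisfies
$$-\log h_X(v)\le\ell+R(R+1)^{j-1}\ell\le(R+1)^j\ell.$$

*Part 3.* Let $f_j$ bound the cost of level $j$ per unit of output volume. The recursive outputs of one round have total volume
$$\sum_{k=1}^{q+1}\operatorname{vol}(Z_k)\le\big(2+1+\tfrac12+\cdots\big)\operatorname{vol}(Z_q)=4\operatorname{vol}(Z_q).$$
The sets $Z_q$ of different rounds are disjoint subsets of $S$. All recursive calls together therefore cost at most $4f_{j-1}\operatorname{vol}(S)$. The remaining work is $O(\chi\operatorname{vol}(S))$ per round. Thus $f_j\le4f_{j-1}+O(K\chi)$, which gives $f_j=O(4^jK\chi)$. ∎

We can now prove the main result.

**Theorem 5.** *For every simple unweighted digraph, every $s\ge0$ and every $\epsilon\in(0,1)$, a deterministic algorithm computes $\hat z$ with $(1-\epsilon)z\le\hat z\le z$. Its number of arithmetic operations is at most*
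$$M\chi\,2^{O(\sqrt{\log\Delta\,\log\log n})}\,\log^{O(1)}n\,\log\frac2\epsilon\;=\;(n+m)^{1+o(1)}\log\frac2\epsilon .$$

*Proof.* We first reach the accuracy $\epsilon_0=1/(4n\Delta)$ and then refine it.

*Accuracy $\epsilon_0$.* Run $\mathrm{Sweep}(b,\epsilon_0,0)$, and take $\delta=\eta/(16\Delta)$. Each block push has $\|c\|_\infty=\mu$ and $\tau=\eta\mu/8$. Implement it by
$$S=\mathrm{Expand}_J(U,\operatorname{supp}c),\qquad y=\mathrm{Solve}(S,c,\tau/2).$$
The walk survives $T\le K^J$ steps with probability at most $\delta/2$. So Lemma 4(1) gives $h_{U,\operatorname{supp}c}\le\delta$ on $U\setminus S$. By Lemma 1(2), $G_Uc\le\delta\Delta\mu=\tau/2$ there. Lemma 1(1) then gives (3), and Lemma 3 shows that the output has relative error at most $\epsilon_0$.

*Running time.* Let $\beta=(R+1)^J\ell$. If $v\in S$ in some stage, then Lemmas 1(3), 3(2) and 4(2) give
$$2^{-\beta}\,\frac{\eta\mu}{8\Delta}\le z_v\le2\Delta\mu .$$
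Since $\mu$ at least halves between stages, each node lies in $S$ in $O(\beta+\log n)$ stages. By Lemmas 3(3) and 4(3), the total time is
$$O\big(M\chi\,K\,4^J(R+1)^J\log n\big).$$
Our choice of $J$ and $K$ gives
$$\log\big(K4^J(R+1)^J\big)=O\big(\sqrt{\log T\log R}+\log R\big).$$
Finally, $\log T=\log\Delta+O(\log\log n)$ and $\log R=O(\log\log n)$. This is the stated bound without the factor $\log(2/\epsilon)$.

*Refinement.* For a right-hand side $g\ge0$, write $\mathcal A(g)$ for the output of the procedure above, so $|\mathcal A(g)-Gg|\le\epsilon_0Gg$. Suppose that $|z-y|\le\gamma z$. Since $Pz\le z$, the residual
$$g=b-(I-P)y=(I-P)(z-y)$$
satisfies $|g|\le2\gamma z$. Split it into positive and negative parts, and put $y'=y+\mathcal A(g^+)-\mathcal A(g^-)$. By Lemma 1(4),
$$|z-y'|\le\epsilon_0G|g|\le2\gamma\epsilon_0G^2b\le2\gamma\epsilon_0n\Delta\,z=\tfrac{\gamma}{2}z .$$
Starting from $y=0$ and $\gamma=1$, we reach $\gamma\le\epsilon/2$ in $\lceil\log(2/\epsilon)\rceil$ iterations. Then $\hat z=y/(1+\gamma)$ satisfies (1). ∎

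The proof uses only (2) and the fact that $P$ is substochastic with zero diagonal. It therefore applies more widely.

**Corollary 6.** *Let $B$ be an invertible $n\times n$ integer matrix with $q$ nonzeros, nonpositive off-diagonal entries and nonnegative row sums. Suppose that a given integer $2\le Q\le n^{O(1)}$ bounds its entries in absolute value and also bounds $\|B^{-1}\|_\infty$. For any $g\ge0$, all entries of $B^{-1}g$ can be computed to relative error $\epsilon$ deterministically with $q^{1+o(1)}\log(2/\epsilon)$ arithmetic operations.*

*Proof.* Take $P=I-\operatorname{diag}(B)^{-1}B$ and $b=\operatorname{diag}(B)^{-1}g$. Then $G=B^{-1}\operatorname{diag}(B)$, and (2) holds with $\Delta=Q^2$. ∎

This covers the FJ model with polynomially bounded positive integer weights and stubbornness coefficients. For symmetric $B$, a polynomial bound on the inverse is automatic [4, Lemma 1.6]. For polynomially bounded entries, Corollary 6 is thus a deterministic counterpart, in the arithmetic model, of the main theorem of [4].

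### 5.3 Local Block Iteration Algorithm

The deterministic search may visit nodes whose opinions lie far below the current threshold. With randomization, the cost of such a node can be made proportional to its opinion. Here we use the specific form $P=(I+D)^{-1}A$.

**Lemma 7.** *For $W\subseteq V$ and $w\in W$, one can sample a set $C\subseteq W$, called a cluster of $w$ in $W$, such that*
$$\Pr[v\in C]=\frac{(G_W)_{vw}}{1+d_w}\qquad\text{for all }v .$$
*Given membership tests for $W$ in time $O(\log n)$, the expected time is $O(\mathbb E[\operatorname{vol}(C)]\log n)$.*

*Proof.* Run the following voter process from $C_0=\{w\}$. Each arc $(v,u)$ has an independent Poisson clock of rate 1. When it rings and $v\in W$, node $v$ copies the membership status of $u$. Nodes outside $W$ are never members.

For $v\in W$, the probabilities $p_v(t)=\Pr[v\in C_t]$ satisfy
$$p_v'=\sum_{(v,u)\in E}(p_u-p_v).$$
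Hence $p(t)=e^{-tL_{WW}}e_w$ on $W$. Let $C$ be the state at an independent exponential time of mean 1. Then
$$\Pr[v\in C]=\int_0^\infty e^{-t}p_v(t)\,dt=\big((I+L_{WW})^{-1}\big)_{vw}=\frac{(G_W)_{vw}}{1+d_w}.$$

Only arcs incident to a current member can change the state. Let $\rho$ be the sum of $d_v+d_v^-$ over the current members. To simulate the process, stop with probability $1/(1+\rho)$. Otherwise choose one of these $\rho$ incidences uniformly and ring its arc. An arc joining two members is counted twice, but ringing it has no effect. With a weighted search tree, each step takes time $O(\log n)$.

The expected number of steps is
$$1+\int_0^\infty e^{-t}\sum_v(d_v+d_v^-)p_v(t)\,dt\le1+\mathbb E[\operatorname{vol}(C)].$$
Finally, $\mathbb E[\operatorname{vol}(C)]\ge(G_W)_{ww}\ge1$. ∎

Sampling directly from $c$ would visit nodes with large values too often. We therefore exclude the nodes whose values are already known within a factor of 2. Let $\lambda>0$ be a sampling parameter.

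**Algorithm 3: $\mathrm{VoterPush}(U,c,\tau)$.**

Let $k\ge0$ be the least integer with $2^k\tau\ge\Delta\|c\|_\infty$, and set $y=0$. For $\alpha=2^k\tau,2^{k-1}\tau,\dots,2\tau$, perform the following *phase*. Then return $y$.

1. Set $H=\{v:y_v\ge\alpha\}$, $W=U\setminus H$ and $c'=(c+Py|_H)|_W$.
2. For each $w\in\operatorname{supp}c'$, round $\lambda(1+d_w)c'_w/\alpha$ at random to an adjacent integer, preserving its mean. Sample that many clusters of $w$ in $W$. All choices are independent.
3. Let $S$ be the union of $H$ and the clusters, and set $y\leftarrow\mathrm{Solve}(S,c,\alpha/4)$.

**Lemma 8.** *Let $x=G_Uc$ and $\lambda\ge1$, and suppose that a phase starts with $x-\alpha\mathbf 1\le y\le x$. With probability at least $1-ne^{-\lambda/8}$, it ends with $x-\frac\alpha2\mathbf 1\le y\le x$. Its expected time is at most*
$$\lambda\Big(|\operatorname{supp}c|+\sum_{v\in U}\operatorname{vol}(v)\min\{1,x_v/\tau\}\Big)\log^{O(1)}\big(n+\|c\|_\infty/\tau\big).$$

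*Proof.* On $H$ we have $x/2\le y\le x$, and on $W$ we have $x\le2\alpha$. By Lemma 1(1), the vector $x'=G_Wc'$ satisfies $x/2\le x'\le x$ on $W$.

By Lemma 7, the number of clusters containing $v\in W$ is a sum of independent Bernoulli variables with total mean $\lambda x'_v/\alpha$. If $x_v\ge\alpha/4$, then
$$\Pr[v\notin S]\le e^{-\lambda x'_v/\alpha}\le e^{-\lambda/8}.$$
When no such node is missed, Lemmas 1(1) and 2 bound the new error by $\alpha/4+\alpha/4$.

The expected total volume of the clusters is
$$\lambda\sum_{v\in W}\operatorname{vol}(v)\frac{x'_v}{\alpha}\le2\lambda\sum_{v\in W}\operatorname{vol}(v)\min\{1,x_v/\tau\}.$$
Every $v\in H$ has $x_v\ge\tau$, so it contributes its full volume to the sum in the statement. Forming $c'$ takes $O(|\operatorname{supp}c|+\operatorname{vol}(H))$ dictionary operations, and reading $y$ is charged to the phase that produced it. Lemma 7 and the randomized bound of Lemma 2 complete the proof. ∎

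**Theorem 9.** *Let $0<\epsilon\le1/2$ and $\sigma>0$. Suppose that we are given the in- and out-neighbor arrays of a simple unweighted digraph and the nonzero entries of $s\ge0$. With probability at least $1-1/n$, and without preprocessing, a randomized algorithm returns a sparse vector $\hat z$ satisfying*
$$(1-\epsilon)z_v-\sigma\le\hat z_v\le z_v\qquad\text{for all }v \tag{7}$$
*within $(|\operatorname{supp}s|+\mathcal V_\sigma)\log^{O(1)}(n/\epsilon)$ operations.*

*Proof.* Run $\mathrm{Sweep}(b,\epsilon,\sigma)$ with Algorithm 3 as the block push. In every stage $\|c\|_\infty/\tau\le8/\eta$, so there are $O(\log(n/\epsilon))$ phases per stage. Say that a phase *fails* if the error bound of Lemma 8 does not hold at its end. For a suitable $\lambda=\Theta(\log(n/\epsilon))$, the probability of any failure is at most $n^{-3}$. If no phase fails, every block push satisfies (3), and Lemma 3 gives (7).

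We bound the expected time until termination or the first failure. Lemma 3(3) accounts for the bookkeeping and the terms $|\operatorname{supp}c|$, because $\operatorname{vol}\{v:z_v\ge\sigma\}\le\mathcal V_\sigma$. By Lemmas 3(2) and 8, it remains to show that for each $v$,
$$\sum_{\text{stages with }v\in U}\min\{1,z_v/\theta\}=O(\log(n/\epsilon))\cdot\min\{1,z_v/\sigma\}.$$
We always have $\theta\ge\sigma$. Apart from the last stage, $\theta$ at least halves between stages. If $z_v\le\sigma$, the sum is therefore at most $3z_v/\sigma$. If $z_v>\sigma$, the stages with $\theta\ge z_v$ contribute at most 3. In the other stages, Lemma 3(2) gives $\theta<z_v\le8\Delta\theta/\eta$, so there are $O(\log(n/\epsilon))$ of them.

By Markov's inequality, with probability at least $1/2$ a run has no failure and ends within four times this expected bound. Interleave $\lceil2\log n\rceil$ independent runs and return the first output. The probability that all runs are slow or that some run fails is at most $n^{-2}+\lceil2\log n\rceil n^{-3}\le1/n$. ∎

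The bound has no factor $\log(1/\sigma)$, and $\mathcal V_\sigma\le n+2m$ always holds. On undirected graphs $\sum_vz_v=\sum_vs_v$, so we also have $\mathcal V_\sigma\le(1+2d_{\max})\|s\|_1/\sigma$. Running the algorithm with parameters $\epsilon/2$ and $\epsilon\sigma/2$ gives relative error $\epsilon$ wherever $z_v\ge\sigma$, which is the thresholded guarantee of [1].

**Proposition 10.** *Let $\mathcal H$ be a digraph with maximum out-degree $d$ and no isolated nodes, and let $\epsilon,\sigma>0$ satisfy $\epsilon+\sigma<1/(2+2d)$. Let $\mathcal G$ consist of two disjoint copies of $\mathcal H$ and any further components. Put $s=1$ on the first copy and $s=0$ elsewhere. An algorithm that achieves (7) with probability at least $2/3$ on every input reads at least $\mathcal V_\sigma/12$ neighbor entries of $\mathcal G$ in expectation.*

*Proof.* Here $z=s$, so $\mathcal V_\sigma=\operatorname{vol}(\mathcal H)\le4|E(\mathcal H)|$.

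For an arc $(v,u)$ of $\mathcal H$, replace its copies $(v_1,u_1)$ and $(v_2,u_2)$ by $(v_1,u_2)$ and $(v_2,u_1)$. This preserves all degrees and changes four neighbor entries. By symmetry, the new equilibrium $z'$ satisfies $z'_{u_1}+z'_{u_2}=1$. The equation at $v_1$ then gives
$$z'_{v_1}\le1-\frac{z'_{u_1}}{1+d}.$$
Hence one of $z'_{u_1}$ and $z'_{v_1}$ is at most $1-1/(2+2d)$, and no output satisfies (7) for both graphs.

On $\mathcal G$, the algorithm must therefore read one of the four entries with probability at least $1/3$. These groups of entries are disjoint for different arcs. Summing over the arcs proves the claim. ∎

## 6 Conclusion

All FJ equilibrium opinions on a digraph can be computed to relative error deterministically with an almost-linear number of arithmetic operations, however small the opinions are. Compared with [1], the factor $d_{\max}$ is replaced by $n^{o(1)}$ and the dependence on $s_{\min}$ disappears. The bound of [1] can still be smaller, by a subpolynomial factor, when the degrees are very small and $s_{\min}$ is not. With randomization and an additive tolerance, the cost is nearly linear in the size of the support of $s$ plus the weighted volume $\mathcal V_\sigma$.

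These results are theoretical, and we have not implemented the algorithms. We leave open their bit complexity and whether the bound of Theorem 9 can be attained deterministically.
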